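# TAIL-RISK MATCHING FOR MINIMAX-OPTIMAL GENERATIVE DECISION-FOCUSED LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A generative model used for risk-averse decisions must rank them by *Conditional Value-at-Risk* (*CVaR*), although its training data contain one outcome per input. The recent regret theorem for *Tail-Risk Cross-Entropy* (*TRCE*) addresses this problem. Its estimator, however, is given the KL divergence to the unknown true distribution, and its rate is $n^{-1/8}$ under bounded costs and quantile identifiability. We introduce *Tail-Risk Matching* (*TRM*), which needs no oracle, no identifiability condition, and only a second moment of the tail. For $K$ decisions, tail probability $\alpha$, and classes whose Rademacher complexity on $k$ input–decision pairs is at most $\Lambda/\sqrt k$, its regret beyond the approximation errors is $O((\Lambda^2\log K/(\alpha n))^{1/4})$. Lower bounds match every term up to universal constants, including the power of $\log K$. We also remove the need for a quantile model. If the generative class approximates CVaR within $\varepsilon$ at the target level and at $J$ well-chosen further levels, the optimal approximation term is $\varepsilon^{J/(J+1)}$. The results are statistical: TRM is not computationally efficient.

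## 1 INTRODUCTION

Decision-focused learning (*DFL*) judges a predictive model by the decisions it leads to (Donti et al., 2017; Elmachtoub & Grigas, 2022). When rare losses matter, one can fit a conditional generative model and choose the decision with the smallest CVaR under it (Wang et al., 2026). With one outcome per input, the true CVaR is never observed. It is not even the minimizer of an expected loss (Weber, 2006; Gneiting, 2011). The Rockafellar–Uryasev (RU) formula expresses it as an expectation, at the price of an unknown threshold (Rockafellar & Uryasev, 2002).

The closest work is TRCE (Anonymous, 2026), which learns this threshold and then minimizes a weighted cross-entropy. Its Theorem 4.1 bounds regret by the square root of approximation, generalization, and threshold errors, giving the rate $n^{-1/8}$. The objective in that theorem includes the exact KL divergence from the model to the truth, and the proof controls regret through this term. The theorem therefore leaves open what can be learned from the data alone.

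Other results cover parts of this question. Two-step expected shortfall regression estimates the CVaR of one response under conditions on its conditional density (Barrera et al., 2022; He et al., 2023; Yu et al., 2025). Li et al. (2026) treat linear expected shortfall without a linear quantile model. Qi et al. (2019) and Tao et al. (2025) minimize the RU objective jointly over thresholds and a prescribed class of policies. For many decisions, the standard tools cover the model class in the supremum norm. They pay $\sqrt K$ and logarithms (Foster & Rakhlin, 2019), or powers of $\log(nK)$ (Lei et al., 2019).

We cover the *policies* instead. There are $K^n$ ways to assign decisions to the training inputs, but a simple model class cannot tell most of them apart. We keep a few representative assignments, estimate their average CVaR, and choose a model that matches the estimates. Minimum-distance estimation of this kind goes back to Yatracos (1985), and covering the tests rather than the models is an idea of Hu et al. (2022). Our count of the tests uses Maurey's sampling method (Pisier, 1981) and resembles the label enumeration of Hopkins et al. (2022).

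We make three contributions. *(i)* We prove an oracle-free regret bound for a model chosen from the given generative class. Under the hypotheses of TRCE, and without its identifiability condition, it improves $n^{-1/8}$ to $n^{-1/4}$. *(ii)* We prove matching lower bounds in $n$, $\alpha$, $K$, both complexities, and both approximation errors. To our knowledge, the sharp dependence on $K$ is new even for expected costs. *(iii)* We show that one additional CVaR level can replace the threshold model, and we determine the best guarantee for any number of levels.

## 2 Generative Decision Learning from Single Outcomes

**Decisions and Tail Risk.** We observe i.i.d. pairs $(X_i,Y_i)_{i\le n}$ with conditional law $p(\cdot\mid x)$. The decision set $\mathcal S$ has $K\ge2$ elements, and the cost $f(y,z)\ge0$ is known. Fix $\alpha\in(0,1]$ and assume $m:=\alpha n\ge2$. For the law $\mu$ of a cost $W\ge0$, let

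$$Q_\mu(u):=\inf\{t\ge0:\mu(W>t)\le u\},\qquad \mathrm{CVaR}_a(\mu):=\frac1a\int_0^aQ_\mu(u)\,du .$$

Given generative models $\{p_\theta:\theta\in\Theta\}$, write $\mathcal C_\theta^a(z;x)$ and $\mathcal C^{*,a}(z;x)$ for the level-$a$ CVaR of $f(Y,z)$ under $p_\theta(\cdot\mid x)$ and $p(\cdot\mid x)$. Put $\mathcal G^a:=\{\mathcal C^a_\theta:\theta\in\Theta\}$. We omit $a$ when $a=\alpha$. Function classes are taken countable for measurability, and $\lesssim$ hides only universal constants.

**Assumption 2.1 (Tail Second Moment).** *For all $x,z,\theta$, the laws of $f(Y,z)$ under $p(\cdot\mid x)$ and $p_\theta(\cdot\mid x)$ satisfy $\alpha^{-1}\int_0^\alpha Q^2\le1$.*

This assumption is in force throughout. It holds if $f\le1$, and other scales follow by dividing the costs by a constant. It permits atoms and polynomial tails, and it implies $Q(\alpha)\le\mathrm{CVaR}_\alpha\le1$.

**Thresholds.** Since $W$ has the law of $Q_\mu(U)$ for uniform $U$, a threshold $t$ overestimates CVaR by

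$$\Gamma_\mu(t):=t+\frac{\mathbb E(W-t)_+}{\alpha}-\mathrm{CVaR}_\alpha(\mu)=\frac1\alpha\int_0^\alpha(t-Q_\mu)_++\frac1\alpha\int_\alpha^1(Q_\mu-t)_+ .\tag{1}$$

This vanishes at $t=Q_\mu(\alpha)$. Write $\Gamma_{x,z}$ when $\mu$ is the true conditional law of $f(Y,z)$. Let $\mathcal E$ be a class of threshold functions $\eta:\mathcal X\times\mathcal S\to[0,1]$.

**Regret and Approximation Errors.** A model induces the decision $z_\theta(x)\in\arg\min_z\mathcal C_\theta(z;x)$. Optimality of $z_\theta$ gives

$$\begin{aligned}\mathrm{Reg}(\theta)&:=\mathbb E_X\big[\mathcal C^*(z_\theta(X);X)-\min_z\mathcal C^*(z;X)\big]\\&\le\Delta(\theta):=\mathbb E_X\big[\max_z(\mathcal C_\theta-\mathcal C^*)+\max_z(\mathcal C^*-\mathcal C_\theta)\big].\end{aligned}$$

We bound $\Delta$, which also controls regret under any feasibility constraints imposed after training. If $\mathcal S$ approximates a larger decision space within $\tau$ in the metric $\sup_y|f(y,z)-f(y,z')|$, regret over that space is at most $\Delta+\tau$. The approximation errors are

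$$\varepsilon_c:=\inf_\theta\mathbb E_X\max_z|\mathcal C_\theta-\mathcal C^*|,\qquad\varepsilon_\eta:=\inf_{\eta\in\mathcal E}\mathbb E_X\max_z\Gamma_{X,z}(\eta(X,z)).$$

We also write $\mathcal K(\theta):=\mathbb E_XD_{\rm KL}(p_\theta(\cdot\mid X)\|p(\cdot\mid X))$ and $\mathcal K_*:=\inf_\theta\mathcal K(\theta)$.

**The Role of the Oracle.** Anonymous (2026) analyzes the minimizer of the empirical TRCE loss plus $\beta\mathcal K(\theta)$. For costs in $(0,B]$, its regret is at most

$$\frac B\alpha\sqrt{\frac2\beta(\varepsilon_a+2\varepsilon_g+2\varepsilon_\phi)} .\tag{2}$$

Here $\varepsilon_a\ge\beta\mathcal K_*$ vanishes for well-specified models, and $\varepsilon_\phi$ vanishes for known thresholds. For costs bounded away from zero, $\varepsilon_g=O_p(\max_z\mathfrak R_n(\mathcal G_z)+\log K/\sqrt n)$, where $\mathcal G_z:=\{\mathcal C_\theta(z;\cdot):\theta\in\Theta\}$ and $\mathfrak R_n$ is expected Rademacher complexity. No learner attains this guarantee without the oracle.

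**Proposition 2.2 (Per-Decision Complexity Is Insufficient).** *Fix $\alpha\le1/2$. For each $n\ge2/\alpha$ there is a well-specified problem with $K=2\lceil\alpha n\rceil$, costs in $[1,2]$, known thresholds, and $|\mathcal G_z|=2$ for all $z$, on which every learner has worst-case expected regret at least $1/26$. The bound (2) tends to zero on these problems.*

A bound that is logarithmic in $K$ must therefore account for decisions that vary with the input.

## 3 Tail-Risk Matching for Robust Generative DFL

**Complexity along Selections.** A *selection* assigns one decision to each input in a sample. For a class $\mathcal F$ on $\mathcal X\times\mathcal S$ and independent uniform signs $\sigma_i$, define

$$w(\mathcal F;x_{1:k}):=\max_{s\in\mathcal S^k}\mathbb E_\sigma\sup_{F\in\mathcal F}\frac1k\sum_{i=1}^k\sigma_iF(x_i,s_i),\qquad\mathfrak S_k(\mathcal F):=\mathbb E\,w(\mathcal F;X_{1:k}).$$

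Let $\widehat{\mathfrak S}_k(\mathcal F)$ be the average of $w$ over all $k$-subsets of the training inputs. The selection is chosen before the signs, so any worst-case Rademacher bound for a scalar class on pairs $(x,z)$ bounds $\mathfrak S_k$. For example, linear functions of norm at most $\Lambda$ on unit-norm features of $(x,z)$ have $\mathfrak S_k\le\Lambda/\sqrt k$ for every $K$. In general,

$$\max_z\mathfrak R_k(\mathcal G_z)\le\mathfrak S_k(\mathcal G)\le\sum_z\mathfrak R_k(\mathcal G_z).\tag{3}$$

For the second inequality, split the sum according to $s_i$ and restore the missing mean-zero terms by Jensen's inequality.

**Choosing the Tests.** For $s\in\mathcal S^n$, let $V_\theta(s):=n^{-1}\sum_i\mathcal C_\theta(s_i;X_i)$, and define $V^*(s)$ likewise. A nonempty family $\mathcal N\subset\mathcal S^n$ understates the disagreement between two models by at most

$$D(\mathcal N):=\sup_{\theta,\theta'}\Big[\max_{s\in\mathcal S^n}(V_\theta-V_{\theta'})(s)-\max_{s\in\mathcal N}(V_\theta-V_{\theta'})(s)\Big].$$

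**Theorem 3.1 (Few Tests Suffice).** *For every sample and $1\le k\le n/2$, some family $\mathcal N$ has $|\mathcal N|\le2K^k$ and $D(\mathcal N)\le16\,\widehat{\mathfrak S}_k(\mathcal G)$.*

The size does not depend on $n$. Since $D$ depends only on the inputs, the learner can choose the family without knowing $k$:

$$\widehat{\mathcal N}\in\arg\min_{\mathcal N}\Big\{D(\mathcal N)+\sqrt{\log|\mathcal N|/m}\Big\}.\tag{4}$$

**Estimating Their Values.** Given $\delta\in(0,1)$, put $\lambda:=\log(8/\delta)$, $u:=\lambda+\log|\widehat{\mathcal N}|$ and $T:=\sqrt{m/u}$. For $s\in\widehat{\mathcal N}$, let

$$\widehat V(s):=\inf_{\eta\in\mathcal E}\frac1n\sum_{i=1}^n\Big[\eta(X_i,s_i)+\frac1\alpha\big(f(Y_i,s_i)\wedge T-\eta(X_i,s_i)\big)_+\Big].\tag{5}$$

Truncation is the usual device for heavy tails (Bubeck et al., 2013). Only the minimum value is used. A fitted threshold is never evaluated on new data, which is why quantiles need not be identifiable.

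**Matching.** TRM returns any $\widehat\theta\in\Theta$ that minimizes, to within $1/n$,

$$\max_{s\in\widehat{\mathcal N}}\big|V_\theta(s)-\widehat V(s)\big|.\tag{6}$$

## 4 Statistical Guarantees for TRM

**From Matched Values to Decision Regret.** Let $N(\tau)$ be the size of a smallest $\tau$-cover of $\mathcal G$ by its own elements in the supremum norm, possibly infinite. Define

$$\rho:=\min\Big\{\inf_{k\ge1}\Big[\mathfrak S_k(\mathcal G)+\sqrt{\tfrac{k\log K}{\alpha n}}\Big],\ \inf_{\tau>0}\Big[\tau+\sqrt{\tfrac{\log N(\tau)}{\alpha n}}\Big]\Big\}.$$

**Theorem 4.1 (Oracle-Free CVaR Regret).** *With probability at least $1-\delta$,*

$$\mathrm{Reg}(\widehat\theta)\le\Delta(\widehat\theta)\lesssim\varepsilon_c+\varepsilon_\eta+\rho+\mathfrak S_{\lfloor\alpha n/2\rfloor}(\mathcal E)+\sqrt{\frac{\log(8/\delta)}{\alpha n}} .$$

*Moreover, $\varepsilon_c\le5\sqrt{\mathcal K_*/\alpha}$.*

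The threshold terms enter linearly, whereas the TRCE analysis takes a fourth root of their counterparts. The model need only approximate CVaR values, so $\mathcal K_*$ may be infinite. When it is finite, its coefficient improves from $1/\alpha$ in (2) to $1/\sqrt\alpha$.

If $\mathfrak S_k(\mathcal G)\le\Lambda k^{-1/q}$ for all $k$, with $\Lambda\ge1$ and $q\ge2$, the relevant rate is

$$r_q:=\Big(\frac{\Lambda^q\log K}{\alpha n}\Big)^{1/(q+2)}.\tag{7}$$

Indeed, when $r_q\le1$, the choice $k=\lceil(\Lambda/r_q)^q\rceil$ gives $\rho\lesssim r_q$. If instead $\log N(\tau)\le d\log(3/\tau)$ for $\tau\le1$, the same estimator has $\rho\lesssim\sqrt{d\log m/m}$, with no dependence on $K$.

**The Setting of TRCE.** Anonymous (2026) measures a class of $[0,1]$-valued thresholds $\eta_\phi$ through the class $\mathcal G_{\rm RU}$ of losses $K^{-1}\sum_z[\eta_\phi(x,z)+\alpha^{-1}(f(y,z)-\eta_\phi(x,z))_+]$. Its approximation error is $\varepsilon_a^\Phi:=\inf_\phi\mathbb E\,K^{-1}\sum_z\Gamma_{X,z}(\eta_\phi(X,z))$.

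**Corollary 4.2 (Improved Rate under the TRCE Hypotheses).** *Let $f\le1$. Fit $\widehat\phi$ by empirical risk minimization over $\mathcal G_{\rm RU}$ on $n$ further observations, and run TRM with $\mathcal E=\{\eta_{\widehat\phi}\}$. With probability at least $1-2\delta$,*

$$\mathrm{Reg}(\widehat\theta)\lesssim\sqrt{\frac{\varepsilon_a}{\alpha\beta}}+\inf_{k\ge1}\Big[\sum_z\mathfrak R_k(\mathcal G_z)+\sqrt{\frac{k\log K}{\alpha n}}\Big]+K\Big[\varepsilon_a^\Phi+\mathfrak R_n(\mathcal G_{\rm RU})+\frac1\alpha\sqrt{\frac\lambda n}\Big].$$

For fixed $K$ and $\alpha$, zero approximation errors, and root-$n$ complexities, this is $O_p(n^{-1/4})$. Under these conditions, the TRCE analysis obtains $O_p(n^{-1/8})$ and also needs the oracle and quantile identifiability. By Proposition 2.2, polynomial dependence on $K$ is unavoidable when complexity is measured one decision at a time.

**Learning without a Threshold Model.** A quantile is the derivative of $a\mapsto a\,\mathrm{CVaR}_a$, so difference quotients of the model's CVaR values can serve as thresholds. Call a level $a$ *regular* if $\mathfrak S_k(\mathcal G^a)\le\Lambda/\sqrt k$ for all $k$, where $\Lambda\ge1$ is known.

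**Theorem 4.3 (Additional Levels Replace Thresholds).** *Suppose $r_2\le1/2$. In each case below, TRM with thresholds built from the models' CVaR values satisfies the stated bound with probability at least $1-\delta$.*

*(a) If $\alpha$ and $\alpha(1-r_2)$ are regular, then*
$$\Delta(\widehat\theta)\lesssim\sqrt{\mathcal K_*/\alpha}+r_2+\sqrt{\lambda/m}.$$

*(b) Given $J\ge1$ and $\varepsilon\in[0,1]$, there is a set $A$ of at most $J$ levels, depending only on $J,\varepsilon,\alpha,r_2$, with the following property. Suppose all levels in $A\cup\{\alpha\}$ are regular, and some $\theta$ has $\sup_{x,z}|\mathcal C^a_\theta-\mathcal C^{*,a}|\le\varepsilon$ at all of them. Then*
$$\Delta(\widehat\theta)\lesssim\varepsilon^{J/(J+1)}+r_2+\sqrt{\lambda/m}.$$

Neither part assumes anything about the complexity of the true or model quantiles. The constant does not depend on $J$, so $O(\log(1/\varepsilon))$ levels give linear dependence on $\varepsilon$.

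**Optimality.** A *problem* specifies $f,\mathcal S,\Theta$ and, where relevant, $\mathcal E$, all known to the learner. Its minimax regret under given conditions is the best worst-case expected regret over distributions meeting them. Learners may be randomized and need not use a model in $\Theta$.

**Theorem 4.4 (Lower Bounds).** *Let $\alpha\le1/2$, $m\ge2$, $K\ge2$, $q,q'\ge2$, $\Lambda\ge1$, $\Lambda'\ge0$, and $\varepsilon,\varepsilon'\in[0,1]$. In each case there is a problem with $K$ decisions and costs in $[0,1]$ for which the following holds.*

*(a) Under the conditions $\varepsilon_c\le\varepsilon$, $\varepsilon_\eta\le\varepsilon'$, $\mathfrak S_k(\mathcal G)\le\Lambda k^{-1/q}$ and $\mathfrak S_k(\mathcal E)\le\Lambda'k^{-1/q'}$ for all $k$, the minimax regret is at least a universal constant times*

$$\min\Big\{1,\ \varepsilon+\varepsilon'+\Big(\frac{\Lambda^q\log K}{\alpha n}\Big)^{1/(q+2)}+\frac{\Lambda'}{(\alpha n)^{1/q'}}\Big\}.\tag{8}$$

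*This remains true under the added condition $\mathcal K_*\le\alpha\varepsilon^2$. The lower bounds for the terms $\varepsilon$ and $r_q$ hold for all $\alpha\le1$.*

*(b) For any prescribed set $A\subset(0,1]$ of at most $J\ge0$ levels, under the conditions of Theorem 4.3(b), the minimax regret is $\gtrsim\min\{1,\varepsilon^{J/(J+1)}+r_2\}$. For $J=0$ it is $\gtrsim1$, even if $\varepsilon=\mathcal K_*=0$.*

**Corollary 4.5 (Minimax Rate).** *Under the conditions of Theorem 4.4(a), the largest minimax regret over all problems equals (8) up to universal constants, and TRM with $\delta=1/m$ attains it.*

In particular, the exponent $1/4$ in Corollary 4.2 cannot be improved. Theorem 4.3(a) uses the fewest levels possible, and no placement of $J$ levels improves the exponent in Theorem 4.3(b).

## 5 Conclusion

We have determined the worst-case regret of CVaR decision learning from single outcomes in terms of the complexity and accuracy of the model classes. Neither a distributional oracle nor identifiable quantiles are needed, and a second tail level can replace the threshold model. The guarantees concern TRM, whose definition involves an exhaustive search and exact model CVaR values. They do not cover gradient-based training of TRCE. Whether an efficient algorithm attains (8) for structured classes remains open.

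## APPENDIX

Section A.1 collects basic inequalities. Sections A.2 and A.3 construct the tests and estimate their values, and Section A.4 derives the regret bound. Section A.5 removes the threshold model. Section A.6 proves the lower bounds.

## A PROOFS

### A.1 Basic Inequalities

Let $P$ and $P_n$ denote population and empirical averages over inputs. Each of the following holds with probability at least $1-e^{-u}$.

- **(F)** Martingale differences bounded in absolute value by $b$, whose conditional variances sum to at most $v$, have sum at most $\sqrt{2vu}+bu$ (Freedman, 1975).
- **(M)** A function of $n$ independent variables that changes by at most $c$ with any one variable exceeds its mean by at most $c\sqrt{nu/2}$ (McDiarmid's inequality).

We also use three standard facts (Mohri et al., 2018). The expected one-sided uniform deviation of a class is at most twice its Rademacher complexity. Composition with a 1-Lipschitz function does not increase Rademacher complexity. A class of $M$ functions bounded by $\tau$ has complexity at most $\tau\sqrt{2\log M/k}$ on $k$ points.

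Under Assumption 2.1, $Q\le1$ on $[\alpha,1]$. Hence (1) gives, for $t\in[0,1]$,

$$\Gamma_\mu(t)\le\frac1\alpha,\qquad\mathbb E(W-t)_+^2\le\alpha+\int_\alpha^1(Q_\mu-t)_+\le\alpha\big(1+\Gamma_\mu(t)\big).\tag{A.1}$$

**Lemma A.1 (Change of distribution).** *Let $\mu,\nu$ satisfy the moment condition. Put $H^2:=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$ and $\zeta:=3H/\sqrt\alpha+2H^2/\alpha$. Then $|\mathrm{CVaR}_\alpha(\mu)-\mathrm{CVaR}_\alpha(\nu)|\le\zeta$, and $\Gamma_\nu(t)\le\Gamma_\mu(t)+2\zeta$ for $t\in[Q_\mu(\alpha),1]$.*

*Proof.* For such $t$, let $\psi(w)=(w-t)_+$ and $d=\nu\psi-\mu\psi$. Then $\mu\psi\le\alpha$ and $\mu\psi^2\le\alpha$. By (A.1), $\nu\psi^2\le\alpha+\nu\psi\le2\alpha+d$. Cauchy–Schwarz gives

$$d^2\le2H^2(\mu\psi^2+\nu\psi^2)\le2H^2(3\alpha+d),$$

so $d\le\sqrt{6\alpha}\,H+2H^2\le\alpha\zeta$. Equivalently,

$$\mathrm{CVaR}_\alpha(\nu)+\Gamma_\nu(t)\le\mathrm{CVaR}_\alpha(\mu)+\Gamma_\mu(t)+\zeta.$$

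Taking $t=Q_\mu(\alpha)$, and then exchanging $\mu$ and $\nu$, proves the first claim. Substituting it into the display proves the second. □

For the model and true laws of $f(Y,z)$, data processing gives $H^2\le D_{\rm KL}(p_\theta(\cdot\mid x)\|p(\cdot\mid x))$ for every $z$. By Jensen's inequality,

$$\mathbb E_X\max_z\zeta\le3\sqrt{\mathcal K(\theta)/\alpha}+2\mathcal K(\theta)/\alpha.\tag{A.2}$$

Since also $\varepsilon_c\le1$, this proves $\varepsilon_c\le5\sqrt{\mathcal K_*/\alpha}$.

### A.2 Construction of the Tests

**Lemma A.2 (Subsampling).** *Fix the inputs, a bounded class $\mathcal F$, a selection $s\in\mathcal S^n$, and $1\le k\le n/2$. Write $F_i=F(X_i,s_i)$. For a uniform $k$-subset $I$ and either sign,*

$$\mathbb E_I\sup_{F\in\mathcal F}\pm\Big(\frac1k\sum_{i\in I}F_i-\frac1n\sum_{i=1}^nF_i\Big)\le2\widehat{\mathfrak S}_k(\mathcal F).$$

*Proof.* Draw distinct indices $i_1,\dots,i_k,j_1,\dots,j_k$ uniformly, and let $I=\{i_1,\dots,i_k\}$. The expression in parentheses equals $(1-k/n)\,\mathbb E[k^{-1}\sum_t(F_{i_t}-F_{j_t})\mid I]$. Move the conditional expectation outside the supremum by Jensen's inequality. Swapping $i_t$ and $j_t$ preserves the joint law, so independent signs may be inserted. Splitting the supremum leaves two terms, each at most $\widehat{\mathfrak S}_k(\mathcal F)$. □

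**Lemma A.3 (Covering by random summaries).** *Let $v$ map a set $\Pi$ into a seminormed space. Let $\widetilde v$ be a random map on $\Pi$, each realization of which takes at most $L$ values. If $\mathbb E\|\widetilde v(\pi)-v(\pi)\|\le r$ for every $\pi$, then $v(\Pi)$ has a $4r$-cover by at most $2L$ of its points.*

*Proof.* Suppose $v(\pi_1),\dots,v(\pi_M)$ are pairwise more than $4r$ apart. By Markov's inequality, each event $\|\widetilde v(\pi_j)-v(\pi_j)\|\le2r$ has probability at least $1/2$. Some realization therefore satisfies at least $M/2$ of them. The corresponding values $\widetilde v(\pi_j)$ are distinct, so $M\le2L$. A maximal separated set is the required cover. □

We apply this to bounded vectors indexed by $\Theta$, with $\|v\|:=\sup_{\theta,\theta'}(v_\theta-v_{\theta'})$.

*Proof of Theorem 3.1.* Take $\Pi=\mathcal S^n$, $v(s)_\theta=V_\theta(s)$, and $\widetilde v(s)_\theta=k^{-1}\sum_{i\in I}\mathcal C_\theta(s_i;X_i)$ for a uniform $k$-subset $I$. Given $I$, the map $\widetilde v$ takes at most $K^k$ values. Adding the two bounds of Lemma A.2 allows $r=4\widehat{\mathfrak S}_k(\mathcal G)$. By Lemma A.3, there are at most $2K^k$ selections such that every $s$ has a representative $s'$ among them with

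$$(V_\theta-V_{\theta'})(s)-(V_\theta-V_{\theta'})(s')\le\|v(s)-v(s')\|\le4r\qquad\text{for all }\theta,\theta'.\quad\square$$

The same argument transfers disagreement from the sample to the population. Let $\mathcal H:=\{\mathcal C_\theta-\mathcal C_{\theta'}:\theta,\theta'\in\Theta\}$ and

$$G_n:=\sup_{g\in\mathcal H}(P-P_n)\max_zg(z;\cdot).$$

**Lemma A.4 (Generalization of maxima).** *For $1\le k\le n$, with probability at least $1-e^{-\lambda}$,*
$$G_n\le20\,\mathfrak S_k(\mathcal G)+\sqrt{2(\lambda+\log(2K^k))/n}.$$

*Proof.* Let $\Pi$ consist of all measurable policies $\pi:\mathcal X\to\mathcal S$, and write $g^\pi(x)=g(\pi(x);x)$. Let $v(\pi)_\theta$ be the population mean of $\mathcal C_\theta(\pi(X);X)$, and $\widetilde v(\pi)_\theta$ its average over $k$ auxiliary inputs. By symmetrization, Lemma A.3 applies with $L=K^k$ and $r=4\mathfrak S_k(\mathcal G)$. We obtain a nonrandom set $\Pi_0$ of at most $2K^k$ policies with

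$$P\max_zg\le\max_{\pi\in\Pi_0}Pg^\pi+16\,\mathfrak S_k(\mathcal G)\qquad(g\in\mathcal H).$$

Since $P_ng^\pi\le P_n\max_zg$,

$$G_n\le16\,\mathfrak S_k(\mathcal G)+\max_{\pi\in\Pi_0}\sup_g(P-P_n)g^\pi.$$

The measure $P_n$ is the average of the empirical measures of its $k$-subsamples. Jensen's inequality and symmetrization thus give $\mathbb E\sup_g(P-P_n)g^\pi\le4\mathfrak S_k(\mathcal G)$ for each $\pi$. Apply (M) with $c=2/n$ and a union bound over $\Pi_0$. □

### A.3 Estimation of Tail-Risk Values

Put $\ell:=\lfloor m/2\rfloor$, so that $m/4\le\ell\le n/2$.

**Lemma A.5 (Value estimation).** *Condition on the inputs. Fix $s\in\mathcal S^n$, $\eta^\circ\in\mathcal E$, $u\in[1,m]$, and $T=\sqrt{m/u}$. Let $\bar\gamma=n^{-1}\sum_i\Gamma_{X_i,s_i}(\eta^\circ(X_i,s_i))$. With probability at least $1-3e^{-u}$,*

$$-2\widehat{\mathfrak S}_\ell(\mathcal E)-9\sqrt{u/m}\le\widehat V(s)-V^*(s)\le2\bar\gamma+3\sqrt{u/m}.$$

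*Proof.* Write $W_i=f(Y_i,s_i)$ and $\eta_i=\eta(X_i,s_i)$. The $W_i$ are conditionally independent.

*Upper bound.* Evaluate (5) at $\eta^\circ$. Its mean is at most $V^*(s)+\bar\gamma$. The random summands $(W_i\wedge T-\eta_i^\circ)_+/m$ lie in $[0,T/m]$, and by (A.1) their variances sum to at most $(1+\bar\gamma)/m$. By (F), except with probability $e^{-u}$, the upward deviation is at most

$$\sqrt{2(1+\bar\gamma)u/m}+Tu/m\le\bar\gamma+3\sqrt{u/m}.$$

*Lower bound.* We may represent $W_i=Q_i(U_i)$ with independent uniform $U_i$. Let $b_i=\mathbf 1\{U_i\le\alpha\}$. Since $w_+\ge b_iw$ for every real $w$,

$$\widehat V(s)\ge\frac1m\sum_ib_i(W_i\wedge T)-Z,\qquad Z:=\sup_{\eta\in\mathcal E}\Big[\frac1m\sum_ib_i\eta_i-\frac1n\sum_i\eta_i\Big].$$

Assumption 2.1 says $\mathbb E\,b_iW_i^2\le\alpha$. As $w-w\wedge T\le w^2/T$, the first sum has mean at least $V^*(s)-1/T$ and variance at most $1/m$. By (F), it is at least $V^*(s)-(2+\sqrt2)\sqrt{u/m}$, except with probability $e^{-u}$.

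Changing one $b_i$ changes $Z$ by at most $1/m$. Its Doob martingale differences therefore have the form $(b_i-\alpha)c_i$, with $c_i$ predictable and $|c_i|\le1/m$. Their conditional variances sum to at most $1/m$. By (F), $Z\le\mathbb EZ+(1+\sqrt2)\sqrt{u/m}$, except with probability $e^{-u}$.

It remains to bound $\mathbb EZ$. The set $\{i:b_i=1\}$ is distributed as the first $N$ entries of a uniform permutation, where $N\sim\mathrm{Bin}(n,\alpha)$ is independent of the permutation. Replace $m^{-1}\sum_ib_i\eta_i$ by the average over the first $\lceil m\rceil$ entries. This changes it by at most $(|N-m|+2)/m$, which has mean at most $3/\sqrt m$. The new average is the conditional mean of the average over a uniform $\ell$-subset of those entries. Jensen's inequality and Lemma A.2 give $\mathbb EZ\le2\widehat{\mathfrak S}_\ell(\mathcal E)+3/\sqrt m$. Finally, $6+2\sqrt2\le9$. □

### A.4 Decision-Regret Analysis of TRM

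*Proof of Theorem 4.1.* Let $\xi=\sqrt{\lambda/m}$. Since $\Delta\le2$, we may assume $\xi\le1$. Fix $\theta^\circ$ and $\eta^\circ$ attaining $\varepsilon_c$ and $\varepsilon_\eta$ within $1/n$. Put

$$e(x)=\max_z|\mathcal C_{\theta^\circ}(z;x)-\mathcal C^*(z;x)|,\qquad\gamma(x)=\max_z\Gamma_{x,z}(\eta^\circ(x,z)).$$

*Step 1: concentration over the inputs.* Each of the inequalities

$$P_ne\le Pe+\xi,\qquad P_n\gamma\le2P\gamma+2\xi,\qquad\widehat{\mathfrak S}_\ell(\mathcal E)\le\mathfrak S_\ell(\mathcal E)+\xi\tag{A.3}$$

fails with probability at most $e^{-\lambda}$. The first follows from (M). The second follows from (F) and $0\le\gamma\le1/\alpha$. For the third, changing one input changes $w$ by at most $1/\ell$ on a fraction $\ell/n$ of the subsets, so (M) applies with $c=1/n$.

*Step 2: quality of the tests.* We claim that, with probability at least $1-2e^{-\lambda}$,

$$D(\widehat{\mathcal N})+\sqrt{\log|\widehat{\mathcal N}|/m}\lesssim\rho+\xi,\qquad G_n\lesssim\rho+\xi.\tag{A.4}$$

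Fix a $k$ or a $\tau$ attaining $\rho$ within $1/n$. In the first case we may assume $k\le n/2$, since otherwise $\rho+\xi\gtrsim1$ and the theorem is immediate. As in Step 1, $\widehat{\mathfrak S}_k(\mathcal G)\le\mathfrak S_k(\mathcal G)+\xi$ except with probability $e^{-\lambda}$. The claim then follows from (4), Theorem 3.1, and Lemma A.4.

In the second case, $\mathcal H$ has a $2\tau$-cover by $N(\tau)^2$ of its elements $g_j$. The selections that maximize each $g_j$ at every input form a family with $D\le4\tau$. Also $G_n\le4\tau+\max_j(P-P_n)\max_zg_j$. Now (4), (M), and a union bound give the claim.

*Step 3: concentration over the outcomes.* Condition on inputs satisfying (A.3) and (A.4). Then $\widehat{\mathcal N}$ and $u$ are fixed, and $\sqrt{u/m}\lesssim\rho+\xi$. If $u>m$, the theorem follows from $\Delta\le2$. Otherwise, apply Lemma A.5 to every $s\in\widehat{\mathcal N}$. With probability at least $1-3e^{-\lambda}$,

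$$E_0:=\max_{s\in\widehat{\mathcal N}}|V_{\theta^\circ}(s)-\widehat V(s)|\le P_ne+2P_n\gamma+2\widehat{\mathfrak S}_\ell(\mathcal E)+9\sqrt{u/m}.$$

*Step 4: matching.* By (6), $|V_{\widehat\theta}-V_{\theta^\circ}|\le2E_0+1/n$ on $\widehat{\mathcal N}$. Let $g=\pm(\mathcal C_{\widehat\theta}-\mathcal C_{\theta^\circ})$. Maximizing over selections is the same as maximizing at each input, so

$$P\max_zg\le G_n+P_n\max_zg\le G_n+D(\widehat{\mathcal N})+2E_0+1/n.$$

Adding the two signs gives

$$\Delta(\widehat\theta)\le2Pe+2\big(G_n+D(\widehat{\mathcal N})+2E_0+1/n\big).$$

Substitute Steps 1–3. The total failure probability is at most $8e^{-\lambda}=\delta$. The bound on $\varepsilon_c$ was proved after (A.2). □

*Proof of Corollary 4.2.* The losses in $\mathcal G_{\rm RU}$ lie in $[0,1/\alpha]$. Symmetrization and (M) give, with probability at least $1-\delta$,

$$\mathbb E_X\frac1K\sum_z\Gamma_{X,z}(\eta_{\widehat\phi}(X,z))\le\varepsilon_a^\Phi+4\mathfrak R_n(\mathcal G_{\rm RU})+\frac2\alpha\sqrt{\frac{\log(2/\delta)}{2n}}.$$

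This is also Theorem A.4 of Anonymous (2026). Because $\Gamma\ge0$, the singleton class has $\varepsilon_\eta$ at most $K$ times the right side, and its complexity is zero. Condition on $\widehat\phi$ and apply Theorem 4.1, using (3) and $\mathcal K_*\le\varepsilon_a/\beta$. □

### A.5 Thresholds from Additional CVaR Levels

Let $R\ge2$ and $h=R^{-J}$. Put $h_j=hR^{j-1}$, so that $h_{J+1}=1$. For $j\le J$, let $a_j=\alpha(1-h_j)$ and

$$B_j(\mu):=\frac{\mathrm{CVaR}_\alpha(\mu)-(1-h_j)\,\mathrm{CVaR}_{a_j}(\mu)}{h_j}.$$

This is the average of $Q_\mu$ over $[a_j,\alpha]$.

**Lemma A.6 (Thresholds from difference quotients).** *Let $Q_\mu(\alpha)\le1$, and suppose the CVaR values of $\mu$ and $\nu$ differ by at most $\varepsilon$ at $\alpha,a_1,\dots,a_J$. Then*

$$t(\nu):=\min\Big\{1,\ \min_{j\le J}\big(B_j(\nu)+2\varepsilon/h_j\big)\Big\}$$

*satisfies $t(\nu)\ge Q_\mu(\alpha)$ and $\Gamma_\mu(t(\nu))\le\max\{h,4\varepsilon R\}$.*

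*Proof.* Write $t=t(\nu)$. Since $|B_j(\nu)-B_j(\mu)|\le2\varepsilon/h_j$ and $B_j(\mu)\ge Q_\mu(\alpha)$,

$$Q_\mu(\alpha)\le t\le B_j(\mu)+4\varepsilon/h_j\qquad(j\le J).$$

The second integral in (1) therefore vanishes. As $Q_\mu$ is nonincreasing,

$$\Gamma_\mu(t)=\max_{w\in[0,1]}\psi(w),\qquad\psi(w):=\frac1\alpha\int_{\alpha(1-w)}^\alpha(t-Q_\mu).$$

The function $\psi$ is concave, with $\psi(0)=0$ and $\psi(h_j)=h_j(t-B_j(\mu))\le4\varepsilon$. For $w\le h$ we have $\psi(w)\le w\le h$. For $h_j\le w\le h_{j+1}$, concavity gives $\psi(w)\le(w/h_j)\psi(h_j)\le4\varepsilon R$. □

*Proof of Theorem 4.3.* Let $\eta_\theta(x,z)$ be $t(\nu)$ for the law $\nu$ of $f(Y,z)$ under $p_\theta(\cdot\mid x)$. Take $\mathcal E=\{\eta_\theta:\theta\in\Theta\}$. By contraction and the identity $\min(a,b)=(a+b-|a-b|)/2$, the complexity of a pointwise minimum is at most the sum of the complexities. This holds along every selection. If all the levels used are regular, then

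$$\mathfrak S_\ell(\mathcal E)\le\sum_j\frac{2\Lambda}{h_j\sqrt\ell}\le\frac{8\Lambda}{h\sqrt m}\lesssim\frac{r_2^2}h .\tag{A.5}$$

Also $\rho\lesssim r_2$ by (7).

(a) Take $J=1$, $h=r_2$, and $\varepsilon=0$. We may assume $\mathcal K_*\le\alpha$. Apply Lemma A.6 with both laws equal to the model's, and then pass to the true law by Lemma A.1. With (A.2), this gives $\varepsilon_\eta\le r_2+10\sqrt{\mathcal K_*/\alpha}$. Theorem 4.1 and (A.5) finish the proof.

(b) Take $h=\max\{\varepsilon^{J/(J+1)},r_2\}$. If $h>1/2$, the claim is trivial. Otherwise use $J'=\min\{J,\lfloor\log_2(1/h)\rfloor\}$ levels and $R=h^{-1/J'}\ge2$. If $J'=J$, then $\varepsilon R\le h$. If $J'<J$, then $R\le4$ and $\varepsilon\le h$. In both cases Lemma A.6 gives $\varepsilon_\eta\le16h$. Since $\varepsilon_c\le\varepsilon\le h$, Theorem 4.1 and (A.5) give the claim. □

### A.6 Lower Bounds

We use two constructions, both analyzed by second moments of likelihood ratios (Ingster & Suslina, 2003).

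**Construction I: an unknown best decision.** Let $X$ be uniform on $\{1,\dots,d\}$, let $Y\in\{0,1\}^{\mathcal S}$, and put $f(y,z)=y_z$. Fix $\gamma\in(0,1/2]$. Under $\theta\in\mathcal S^d$, given $X=x$, the coordinates of $Y$ are independent with means

$$\tfrac\alpha2\big(1-\gamma\mathbf 1\{z=\theta_x\}\big).$$

The decision $\theta_x$ is best by $\gamma/2$, and the constant threshold $0$ has $\Gamma=0$.

**Lemma A.7.** *For any $\alpha\le1$, Construction I satisfies $\mathfrak S_k(\mathcal G^a)\le\gamma\min\{1,\sqrt{d/k}\}$ at every level $a$. If $d\ge2m\gamma^2/\log K$, every learner has expected regret at least $\gamma/13$ for some $\theta$.*

*Proof.* A Bernoulli variable of mean $b$ has $\mathrm{CVaR}_a=\min\{1,b/a\}$. Hence $\mathcal C_\theta^a=c_a-\gamma_a\mathbf 1\{z=\theta_x\}$ for constants $c_a$ and $\gamma_a\in[0,\gamma]$. Fix $k$ input–decision pairs, of which $k_x$ have input $x$. Let $S_{xz}$ be the sum of the signs at the pair $(x,z)$. The Rademacher complexity is at most

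$$\frac\gamma k\sum_x\mathbb E\max_z|S_{xz}|\le\frac\gamma k\sum_x\Big(\sum_z\mathbb ES_{xz}^2\Big)^{1/2}=\frac\gamma k\sum_x\sqrt{k_x}\le\gamma\min\{1,\sqrt{d/k}\}.$$

Now draw $\theta$ uniformly. Fix $x$ and the other coordinates of $\theta$. Let $\mathbb P_0$ be the sample law with no mean lowered at $x$, and let $L_z$ be the likelihood ratio of $\theta_x=z$ against it. Then

$$\mathbb E_0L_z^2=\Big(1+\frac{\alpha\gamma^2}{(2-\alpha)d}\Big)^n\le e^{m\gamma^2/d}\le\sqrt K.$$

The probability of choosing $\theta_x$ at $x$ is at most

$$\frac1K\mathbb E_0\max_zL_z\le\frac1K\Big(\sum_z\mathbb E_0L_z^2\Big)^{1/2}\le K^{-1/4}.$$

The average regret is thus at least $(\gamma/2)(1-2^{-1/4})\ge\gamma/13$. □

*Proof of Proposition 2.2.* Take Construction I with two decisions, $\gamma=1/2$, and $d=\lceil m\rceil$. As in Proposition 1 of Foster & Rakhlin (2019), give each input its own copy of the decisions. At other inputs, those copies cost $1$ deterministically and are never useful. Finally, add $1$ to all costs. The quantiles do not depend on $\theta$, and each $\mathcal G_z$ has two elements. Lemma A.7 gives regret at least $1/26$. In (2), $\varepsilon_a=\varepsilon_\phi=0$ and $\varepsilon_g=O_p(\log n/\sqrt n)$. □

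**Construction II: a hidden mixture.** This is a quantitative form of the mixture obstruction of Weber (2006) and Gneiting (2011). Let $\alpha\le1/2$, $v\in(0,1/2]$, and $\tau\in(0,1/6]$. Define two laws for $Y$, and let $\bar\mu$ be their average.

| | $Y=3$ | $Y=1$ | $Y=-1$ | $Y=-3$ |
|---|---|---|---|---|
| $\mu_+$ | $\alpha(1-v)$ | $3\alpha v/2$ | $0$ | $1-\alpha(1+v/2)$ |
| $\mu_-$ | $\alpha(1-v/2)$ | $0$ | $3\alpha v/2$ | $1-\alpha(1+v)$ |

Decision 1 costs $\frac12+\tau Y$. Its CVaR is $\frac12+\tau(3-2v)$ under both $\mu_\pm$, and $\frac12+\tau(3-3v/2)$ under $\bar\mu$. Every other decision has the deterministic cost midway between these values, which we also use as its threshold.

Let $X$ be uniform on $\{\pm1\}^M$, with $M=\lceil e^{3m}\rceil$. Under hypothesis $0$, $Y\sim\bar\mu$ independently of $X$. Under hypothesis $j\in\{1,\dots,M\}$, $Y$ has law $\mu_{x_j}$ given $X=x$.

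**Lemma A.8.** *Every learner has expected regret at least $\tau v/16$ under one of these hypotheses.*

*Proof.* Write $d\mu_\pm/d\bar\mu=1\pm\varphi$, so that $|\varphi|\le1$. The atoms other than $-3$ have total $\bar\mu$-mass $\alpha(1+3v/4)\le2\alpha$, and $\bar\mu(-3)\ge1/4$. Thus

$$\bar\mu\varphi^2\le2\alpha+4(\alpha v/4)^2\le3\alpha.$$

The likelihood ratios $L_j=\prod_i(1+X_{ij}\varphi(Y_i))$ satisfy $\mathbb E_0L_jL_{j'}=1$ for $j\ne j'$, and $\mathbb E_0L_j^2\le e^{3m}$. Their average therefore has variance at most $1$. The total variation distance between hypothesis $0$ and the uniform mixture of the others is at most $1/2$.

Decision 1 is suboptimal under hypothesis $0$ and uniquely optimal otherwise. The learner's choice at a fresh input is thus a test whose two error probabilities sum to at least $1/2$. Each error costs $\tau v/4$. □

*Proof of Theorem 4.4.* It suffices to obtain each nonzero term, capped at one, in a separate problem meeting all the conditions. A class of two $[0,1]$-valued functions has $\mathfrak S_k\le1/\sqrt k$, and a singleton has $\mathfrak S_k=0$.

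*The term $r_q$.* Use Construction I with $\Theta=\mathcal S^d$ and $\mathcal E=\{0\}$. Take $\gamma=\frac14\min\{1,r_q\}$ and $d=\lfloor(\Lambda/\gamma)^q\rfloor$. All approximation errors vanish. At every level, $\mathfrak S_k(\mathcal G^a)\le\gamma(d/k)^{1/q}\le\Lambda k^{-1/q}$. Moreover, $d\ge\frac12(\Lambda/\gamma)^q\ge2m\gamma^2/\log K$, so Lemma A.7 applies. This also gives the term $r_2$ in (b).

*The term $\varepsilon$.* Use the distributions of Construction I with $\gamma=\varepsilon/2$ and $d\ge2m\gamma^2/\log K$. Let $\mathcal E=\{0\}$, and let $\Theta$ contain only the model with no lowered means. Then $\varepsilon_c=\gamma/2$. Bounding KL by $\chi^2$ gives $\mathcal K_*\le2\alpha\gamma^2\le\alpha\varepsilon^2$. Lemma A.7 gives regret at least $\varepsilon/26$.

*The threshold terms.* Use Construction II with $v=1/2$, and let $\Theta$ contain all the hypotheses. Then $\varepsilon_c=\mathcal K_*=0$ and $|\mathcal G|=2$.

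For $\varepsilon'$, take $\tau=\varepsilon'/6$ and the single threshold $\frac12$ for decision 1. By (1), $\varepsilon_\eta\le\tau v/2\le\varepsilon'$. Lemma A.8 gives regret at least $\varepsilon'/192$.

For the complexity term, take the $M$ thresholds $\frac12+\tau x_j$ for decision 1. The $j$th is optimal under hypotheses $j$ and $0$, so $\varepsilon_\eta=0$. Since $\log M\le4m$,

$$\mathfrak S_k(\mathcal E)\le\tau\min\{1,\sqrt{8m/k}\}\le3\tau(m/k)^{1/q'}.$$

Choose $\tau=\frac16\min\{1,\Lambda'm^{-1/q'}\}$ and apply Lemma A.8. This completes (a).

*The term $\varepsilon^{J/(J+1)}$.* Let $J\ge1$ and $\varepsilon>0$. Put $t_j=\frac12\varepsilon^{(J+1-j)/(J+1)}$ for $0\le j\le J+1$. One of the $J+1$ disjoint intervals $(t_j,t_{j+1})$ contains none of the numbers $|a/\alpha-1|$ with $a\in A$. For this $j$, use Construction II with

$$v=t_{j+1},\qquad\tau=\tfrac16\varepsilon^{j/(J+1)}.$$

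Let $\Theta$ consist of the two input-independent models $\bar\mu$ and $\mu_+$. Every level is then regular, and hypothesis $0$ is matched exactly.

Let $Q_\pm$ be the quantile functions of the cost of decision 1 under $\mu_\pm$. Almost everywhere,

$$Q_+(\alpha w)-Q_-(\alpha w)=\begin{cases}2\tau,&|w-1|<v/2,\\-2\tau,&v/2<|w-1|<v,\\0,&\text{otherwise.}\end{cases}$$

The integral of this difference from $0$ to $w$ vanishes when $w=1$ or $|w-1|\ge v$. Its absolute value is always at most $2\tau|w-1|$. Every level $a=\alpha w$ in $A\cup\{\alpha\}$ has either $|w-1|\ge v$ or $|w-1|\le t_j\le1/2$. The two CVaR values at $a$ therefore differ by at most $4\tau t_j=\varepsilon/3$. Hence $\mu_+$ is accurate enough under all the remaining hypotheses. Lemma A.8 gives regret at least $\varepsilon^{J/(J+1)}/192$.

For $J=0$, take $v=1/2$ and $\tau=1/6$, with all hypotheses in $\Theta$. Then $\varepsilon=\mathcal K_*=0$, the level $\alpha$ is regular, and the regret is at least $1/192$. □

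*Proof of Corollary 4.5.* Theorem 4.4(a) gives the lower bound. For the upper bound, regret never exceeds $1$, so assume $r_q\le1$. Apply Theorem 4.1 with $\delta=1/m$, using (7) and $\ell\ge m/4$. The failure event and the confidence term contribute at most a constant times $1/m+\sqrt{\log(8m)/m}\lesssim m^{-1/4}\lesssim r_q$. □
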